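# A SHORT CONVERGENCE PROOF FOR DISTRIBUTED DUAL AVERAGING WITH COUPLED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the convergence theorem of Tu and Liang for distributed dual averaging with coupled convex inequality and affine equality constraints. We assume compact convex local sets, Slater's condition, a connected undirected graph, and sufficiently large bounds on the dual and auxiliary variables. One comparison inequality replaces the KKT analysis and the theory of maximal monotone operators. We recover the $O(1/\sqrt{k})$ bound on the merit function with the same constant, and the same inequality bounds the objective error and the constraint violation at that rate. The published statement needs three clarifications: the two solution sets agree only within the restricted domain, the multiplier radius must be redefined when equality constraints are present, and the running averages approach the solution set but need not have a limit.

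*Keywords:* distributed optimization, coupled constraints, dual averaging, variational inequality, weak and strong solutions

*Classification:* 90C33, 90C25, 68W15

## 1. INTRODUCTION

In many network optimization problems, the agents have private costs but share resources. A common way to decentralize such a problem is to give every agent a copy of the Lagrange multiplier and to make the copies agree through the graph Laplacian. This has been done with subgradient methods [6], with the extragradient method for smooth data [5], and with continuous-time mirror descent [4].

Tu and Liang [13] treated nonsmooth data by applying Nesterov's dual averaging method [9] to a set-valued variational inequality. Their main result, [13, Theorem 4.5], compares this variational inequality with its restriction to a compact set, bounds a merit function, and identifies the limit of the running averages as optimal. Its proof passes through an equivalence of two KKT systems, a maximal monotonicity argument, and Rockafellar's sum theorem. It also imports the estimates of [8, 9].

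The individual techniques used below have earlier sources. Lemma 2.1 and its potential argument are Nesterov's [9], and the balancing auxiliary variable is the one used in [13]. Inequality (7) is the standard saddle-function estimate, used for this kind of Lagrangian in [4]. The passage from weak to strong solutions follows Minty [7] and, for set-valued maps, Shih and Tan [12]. Removing a restriction by means of an interior point is an idea found in Blum and Oettli [3]. Testing with multipliers from a slightly enlarged ball is also standard [2, Section 3.5]. The closest related analysis we know is that of Rogozin et al. [11], who treat bounded Laplacian multipliers in smooth saddle-point problems by successive minimax exchanges.

The simplification comes from testing everything against one family of points. Under Assumption 3.1 and the radius condition (5), the contributions are as follows.

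- A single inequality, (6), links the variational inequality to the optimization problem in both directions. It also shows that the restriction to a compact set creates no false solutions.
- We prove the three parts of [13, Theorem 4.5], clarified as in Remark 4.5, from three textbook facts of convex analysis. No lemma of [13] is used. Optimality follows directly, with explicit rates.
- Two examples, which are not part of the proof, show why the multiplier radius and the reference to a limit need care.

Section 2 collects the preliminaries and Section 3 states the problem. Section 4 contains the proof, Section 5 gives the examples, and Section 6 concludes.

## 2. MATHEMATICAL PRELIMINARIES

### 2.1. Notations

Norms are Euclidean, $P_C$ is the projection onto a closed convex set $C$, and $\operatorname{col}$ stacks vectors. We write $v^{(l)}$ for the $l$th component of $v$ and $v_+$ for its componentwise positive part.

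### 2.2. Some preliminaries on optimization

We use the following facts from [10].

**(F1)** The subdifferential of a finite convex function on $\mathbb R^n$ has nonempty compact convex values, has a closed graph, and is bounded on bounded sets (Theorems 23.4, 24.4 and 24.7).

**(F2)** Consider minimizing a finite convex function $f$ over a convex set $\Omega$ subject to $g\le0$ and $h=0$, with $g$ finite and convex and $h$ affine. Suppose the optimal value $f^*$ is finite and some feasible point in the relative interior of $\Omega$ has $g<0$. Then there are $\mu^g\ge0$ and $\mu^h$ with $f+\langle\mu^g,g\rangle+\langle\mu^h,h\rangle\ge f^*$ on $\Omega$ (Theorem 28.2).

**(F3)** For nonempty compact convex sets $Y,Z\subset\mathbb R^n$, we have $\max_{y\in Y}\min_{z\in Z}\langle y,z\rangle=\min_{z\in Z}\max_{y\in Y}\langle y,z\rangle$ (Corollary 37.6.2).

### 2.3. Variational inequalities

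Let $F$ be a set-valued map on a convex set $C$. A point $\eta\in C$ is a *strong solution* of $\mathrm{VI}(C,F)$ if it minimizes $\langle y,\cdot\rangle$ over $C$ for some $y\in F(\eta)$. It is a *weak solution* if $\langle y',\eta'-\eta\rangle\ge0$ for all $\eta'\in C$ and $y'\in F(\eta')$.

The map $F$ is *monotone* if $\langle y-y',\eta-\eta'\rangle\ge0$ whenever $y\in F(\eta)$ and $y'\in F(\eta')$. In that case every strong solution is weak.

### 2.4. Graph theory

The Laplacian $L_N$ of a connected undirected graph on $N\ge2$ nodes is symmetric and positive semidefinite, and its kernel is spanned by $\mathbf 1_N$. Its smallest positive eigenvalue is denoted by $\rho_2$.

### 2.5. Dual averaging method

Fix $\gamma>0$, and put $\hat\alpha_0=1$, $\hat\alpha_k^{-1}=\hat\alpha_{k-1}^{-1}+\hat\alpha_{k-1}$ and $\alpha_k=\gamma\hat\alpha_k$. Squaring the recursion gives $2k+1\le\hat\alpha_k^{-2}\le3k+1$, and then $\hat\alpha_k^{-2}\sim2k$. On a compact convex set $C$, dual averaging is the iteration

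$$s[1]=0,\qquad \eta[k]=P_C(-\alpha_{k-1}s[k]),\qquad s[k+1]=s[k]+y[k].\tag{1}$$

**Lemma 2.1.** Suppose $\|y[k]\|\le\kappa$ for all $k$ and $\frac12\|\eta\|^2\le D$ on $C$. Then, for every $\eta\in C$ and $K\ge1$,

$$\frac1K\sum_{k=1}^K\langle y[k],\eta[k]-\eta\rangle\le\varepsilon_K:=\frac1{K\hat\alpha_K}\Big(\frac D\gamma+\frac{\gamma\kappa^2}2\Big)=O(1/\sqrt K).\tag{2}$$

*Proof.* The point $\eta[k]$ minimizes $Q_k=\langle s[k],\cdot\rangle+\|\cdot\|^2/(2\alpha_{k-1})$ over $C$. Let $m_k$ be the minimum value and let $d=\eta[k+1]-\eta[k]$. Since $\alpha_k\le\alpha_{k-1}$ and $Q_k$ is strongly convex,

$$\begin{aligned}m_{k+1}&\ge Q_k(\eta[k+1])+\langle y[k],\eta[k+1]\rangle\\&\ge m_k+\frac{\|d\|^2}{2\alpha_{k-1}}+\langle y[k],d\rangle+\langle y[k],\eta[k]\rangle\\&\ge m_k+\langle y[k],\eta[k]\rangle-\frac{\alpha_{k-1}\kappa^2}2.\end{aligned}$$

Sum over $k\le K$, and use $m_1\ge0$, $m_{K+1}\le\langle s[K+1],\eta\rangle+D/\alpha_K$ and $\sum_{k=1}^K\hat\alpha_{k-1}=\hat\alpha_K^{-1}-1$. □

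## 3. PROBLEM FORMULATION

The $N\ge2$ agents solve

$$\min_{x\in\Omega}\ f(x):=\sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad g(x):=\sum_{i=1}^Ng_i(x_i)\le0,\quad h(x):=\sum_{i=1}^Nh_i(x_i)=0,\tag{3}$$

where $\Omega=\Omega_1\times\dots\times\Omega_N$ and $\Omega_i\subset\mathbb R^{n_i}$. The functions $f_i,g_i,h_i$ map $\mathbb R^{n_i}$ to $\mathbb R,\mathbb R^p,\mathbb R^q$, respectively.

**Assumption 3.1.**

1) Each $\Omega_i$ is compact and convex, $f_i$ and the components of $g_i$ are convex, and $h_i$ is affine.
2) Some $\hat x$ in the relative interior of $\Omega$ satisfies $g(\hat x)<0$ and $h(\hat x)=0$.
3) The communication graph is undirected and connected.

These conditions are contained in the hypotheses of [13]. By compactness, (3) has an optimal solution. Let $f^*$ be the optimal value, and set

$$\theta_i=\operatorname{col}\{g_i,h_i\},\quad\theta(x)=\sum_i\theta_i(x_i),\quad\Theta=\mathbb R^p_{\ge0}\times\mathbb R^q,\quad\mathcal L(x,\nu)=f(x)+\langle\nu,\theta(x)\rangle.$$

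A point $x\in\Omega$ is feasible exactly when $\langle\nu,\theta(x)\rangle\le0$ for all $\nu\in\Theta$. We call $\mu\in\Theta$ a *multiplier* if $\mathcal L(\cdot,\mu)\ge f^*$ on $\Omega$. By (F2), a multiplier exists.

## 4. MAIN RESULTS

We first prove the comparison inequality. We then use it to identify the solution sets and to analyze the algorithm.

### 4.1. The variational inequality and a comparison inequality

Agent $i$ holds $x_i\in\Omega_i$, $\lambda_i\in\Theta$ and $w_i\in\mathbb R^{p+q}$. Thus $\eta=(x,\lambda,w)$ ranges over $\Lambda=\Omega\times\Theta^N\times\mathbb R^{(p+q)N}$. With $L=L_N\otimes I_{p+q}$ and $\phi(x,w)=\operatorname{col}(\theta_i(x_i))_{i=1}^N+Lw$, the operator of [13] is

$$F(\eta)=\begin{bmatrix}\operatorname{col}\big(\partial f_i(x_i)+\sum_l\lambda_i^{(l)}\partial\theta_i^{(l)}(x_i)\big)_{i=1}^N\\-\phi(x,w)\\L\lambda\end{bmatrix}.\tag{4}$$

It inherits all the properties listed in (F1). The restricted domain is

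$$\hat\Lambda=\Omega\times\hat\Theta^N\times W^N,\qquad\hat\Theta=\{\nu\in\Theta:\|\nu\|\le R\},\qquad W=\{v\in\mathbb R^{p+q}:\|v\|\le r\}.$$

Put $D_\theta=\max_i\max_{\Omega_i}\|\theta_i\|$. We call the radii *admissible* if

$$R>\|\mu\|\ \text{ for some multiplier }\mu,\qquad r>\sqrt N D_\theta/\rho_2.\tag{5}$$

Such a $\mu$ is fixed from now on. Explicit admissible radii are given in Section 4.3.

**Lemma 4.1.** Under Assumption 3.1 and (5), $F$ is monotone on $\Lambda$. For every optimal solution $x^*$ of (3), there is $w^*$ with $\|w^*\|<r$ such that the points $\xi(\nu)=(x^*,\mathbf 1_N\otimes\nu,w^*)$ satisfy

$$\langle y,\eta-\xi(\nu)\rangle\ \ge\ \mathcal L(x,\nu)-f^*\tag{6}$$

for all $\nu\in\Theta$, $\eta=(x,\lambda,w)\in\Lambda$ and $y\in F(\eta)$.

*Proof.* Let $\eta'=(x',\lambda',w')\in\Lambda$. By the subgradient inequality and the symmetry of $L$, the first and third blocks of $\langle y,\eta-\eta'\rangle$ add up to at least $f(x)-f(x')+\langle\lambda,\phi(x,w)-\phi(x',w')\rangle$. The second block equals $\langle\lambda'-\lambda,\phi(x,w)\rangle$. Hence

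$$\langle y,\eta-\eta'\rangle\ge f(x)-f(x')+\langle\lambda',\phi(x,w)\rangle-\langle\lambda,\phi(x',w')\rangle.\tag{7}$$

The right side changes sign when $\eta$ and $\eta'$ are exchanged, so $F$ is monotone.

The vector with blocks $\theta_i(x_i^*)-\theta(x^*)/N$ is the orthogonal projection of $\operatorname{col}(\theta_i(x_i^*))_{i=1}^N$ onto the range of $L$. It therefore equals $-Lw^*$ for some $w^*$ with $\|w^*\|\le\sqrt ND_\theta/\rho_2<r$. Every block of $\phi(x^*,w^*)$ is then $\theta(x^*)/N$, so feasibility of $x^*$ gives $\langle\lambda,\phi(x^*,w^*)\rangle\le0$. Also $\langle\mathbf 1_N\otimes\nu,\phi(x,w)\rangle=\langle\nu,\theta(x)\rangle$. Taking $\eta'=\xi(\nu)$ in (7) yields (6). □

### 4.2. Strong and weak solutions

**Theorem 4.2.** Under Assumption 3.1 and (5), the following statements hold.

1) Weak and strong solutions coincide for each of $\mathrm{VI}(\Lambda,F)$ and $\mathrm{VI}(\hat\Lambda,F)$. The respective solution sets satisfy $\hat{\mathcal S}=\mathcal S\cap\hat\Lambda$.
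2) The $x$-components of either set are exactly the optimal solutions of (3).

*Proof.* 1) We show that a weak solution $\eta$ on $\hat\Lambda$ is a strong solution on $\Lambda$.

For $\eta'\in\hat\Lambda$ and $0<t\le1$, any $y_t\in F(\eta+t(\eta'-\eta))$ satisfies $\langle y_t,\eta'-\eta\rangle\ge0$. A cluster point of $y_t$ as $t\to0$ lies in $F(\eta)$ and satisfies the same inequality. By (F3), applied to $F(\eta)$ and $\hat\Lambda-\eta$, one $y\in F(\eta)$ works for all $\eta'$. That is, $\eta$ minimizes $\langle y,\cdot\rangle$ over $\hat\Lambda$.

By (6), $\langle y,\xi(\mu)\rangle\le\langle y,\eta\rangle$, so $\xi(\mu)$ is a minimizer too. It satisfies both norm bounds strictly, so it is a local, and hence global, minimizer of this linear function on $\Lambda$. The value at $\eta$ is the same. Thus $\eta$ is a strong solution on $\Lambda$.

Strong solutions are weak, and a solution on $\Lambda$ that lies in $\hat\Lambda$ is a solution on $\hat\Lambda$. Finally, any weak solution on $\Lambda$ lies in $\hat\Lambda$ once the radii are enlarged, so it is strong. This proves 1).

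2) If $x^*$ is optimal, then (6) shows that $\xi(\mu)\in\hat\Lambda$ is a weak solution. Conversely, if $(x,\lambda,w)$ is a strong solution on $\Lambda$, then (6) gives $f(x)+\langle\nu,\theta(x)\rangle\le f^*$ for all $\nu\in\Theta$. Since $\Theta$ is a cone, $x$ is feasible and $f(x)\le f^*$. □

### 4.3. The algorithm and its convergence

The algorithm of [13] is (1) with $C=\hat\Lambda$ and an arbitrary choice of $y[k]\in F(\eta[k])$. The projection splits over the agents, and agent $i$ needs only its neighbors' $\lambda_j$ and $w_j$. The output is

$$\bar\eta[K]=(\bar x[K],\bar\lambda[K],\bar w[K])=\frac1K\sum_{k=1}^K\eta[k].$$

Let $D$ bound $\frac12\|\cdot\|^2$ on $\hat\Lambda$, and let $\kappa$ bound the norms of all elements of $F(\hat\Lambda)$. The merit function and the constraint violation are

$$\mathcal V(\eta)=\sup\{\langle y',\eta-\eta'\rangle:\eta'\in\hat\Lambda,\ y'\in F(\eta')\},\qquad\operatorname{viol}(x)=\|\operatorname{col}\{g(x)_+,h(x)\}\|.$$

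On $\hat\Lambda$ we have $\mathcal V\ge0$, by taking $\eta'=\eta$. By definition, its zeros there are the weak solutions of $\mathrm{VI}(\hat\Lambda,F)$.

**Theorem 4.3.** Under Assumption 3.1 and (5), the following statements hold for every $\gamma>0$ and every choice of subgradients.

1) The solutions of $\mathrm{VI}(\hat\Lambda,F)$ are exactly the solutions of $\mathrm{VI}(\Lambda,F)$ that lie in $\hat\Lambda$, and the two problems have the same $x$-solutions.

2) For every $K\ge1$,
$$0\le\mathcal V(\bar\eta[K])\le\varepsilon_K=\frac1{K\hat\alpha_K}\Big(\frac D\gamma+\frac{\gamma\kappa^2}2\Big).\tag{8}$$
Every cluster point of $\{\bar\eta[K]\}$ is a zero of $\mathcal V$, and $\operatorname{dist}(\bar\eta[K],\hat{\mathcal S})\to0$.

3) Every cluster point of $\{\bar x[K]\}$, in particular its limit when it exists, is an optimal solution of (3). Moreover,
$$\operatorname{viol}(\bar x[K])\le\frac{\varepsilon_K}{R-\|\mu\|},\qquad-\frac{\|\mu\|\,\varepsilon_K}{R-\|\mu\|}\le f(\bar x[K])-f^*\le\varepsilon_K.\tag{9}$$

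*Proof.* 1) This is contained in Theorem 4.2.

2) For $\eta'\in\hat\Lambda$ and $y'\in F(\eta')$, monotonicity and (2) give

$$\langle y',\bar\eta[K]-\eta'\rangle\le\frac1K\sum_{k=1}^K\langle y[k],\eta[k]-\eta'\rangle\le\varepsilon_K.$$

This is (8). Passing to the limit with $\eta'$ and $y'$ fixed shows that every cluster point is a weak solution. Compactness of $\hat\Lambda$ gives the statement about the distance.

3) For $\nu\in\hat\Theta$ we have $\xi(\nu)\in\hat\Lambda$. Convexity, (6) and (2) give

$$\mathcal L(\bar x[K],\nu)-f^*\le\frac1K\sum_{k=1}^K\langle y[k],\eta[k]-\xi(\nu)\rangle\le\varepsilon_K.$$

Maximizing over $\nu\in\hat\Theta$ yields $f(\bar x[K])-f^*+R\operatorname{viol}(\bar x[K])\le\varepsilon_K$. On the other hand, $\mathcal L(\bar x[K],\mu)\ge f^*$ yields $f(\bar x[K])-f^*\ge-\|\mu\|\operatorname{viol}(\bar x[K])$. These two inequalities imply (9), and optimality of the cluster points follows by continuity. □

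It remains to give explicit radii. The choice $r=(N+1)D_\theta/(\sqrt N\rho_2)$ of [13] satisfies (5) when $D_\theta>0$. If $D_\theta=0$, the coupled constraints are void and any $r>0$ will do.

For $R$, take any $\tilde\lambda\in\Theta$ and put $\tilde q=\min_\Omega\mathcal L(\cdot,\tilde\lambda)$ and $\zeta=\min_{l\le p}\{-g^{(l)}(\hat x)\}$. Affine maps preserve relative interiors. Hence $h(\Omega)$ contains a ball of some radius $\tau>0$ about $h(\hat x)=0$ in the subspace $H=\operatorname{span}h(\Omega)$. Set

$$R_g=\frac{f(\hat x)-\tilde q}{\zeta},\qquad R_h=\frac{\max_\Omega\{f+R_g\|g\|\}-\tilde q}{\tau},$$

with $R_g=0$ if $p=0$ and $R_h=0$ if $q=0$. The first of these is the bound of [8].

**Lemma 4.4.** Under Assumption 3.1, $R=R_g+R_h+\delta$ satisfies (5) for every $\delta>0$. For $q=0$, it is the radius of [13].

*Proof.* Let $(\mu^g,\mu^h)$ be a multiplier. Projecting $\mu^h$ onto $H$ does not change $\mathcal L(\cdot,\mu)$ on $\Omega$, so we may assume $\mu^h\in H$. For $x\in\Omega$ we have $\tilde q\le f^*\le\mathcal L(x,\mu)$. Taking $x=\hat x$ gives $\|\mu^g\|\le R_g$. Taking $x$ with $\langle\mu^h,h(x)\rangle=-\tau\|\mu^h\|$ then gives $\|\mu^h\|\le R_h$. □

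**Remark 4.5.** Theorem 4.3 is [13, Theorem 4.5], strengthened by (9), with three clarifications.

1) The solution sets are called the same in [13]. They cannot be literally equal: $\mathcal S$ is invariant under $w\mapsto w+\mathbf 1_N\otimes v$, whereas $\hat{\mathcal S}$ is bounded. Part 1) gives the exact relation.
2) In [13], the minimum defining $\zeta$ also runs over the equality components. It is then zero whenever $q\ge1$, and the radius is undefined. Lemma 4.4 repairs this. Example 5.1 shows that merely omitting those components does not.
3) The statement in [13] refers to the limit of the averages, whose existence is not proved there. Parts 2) and 3) apply to that limit whenever it exists. Example 5.2 shows that it can fail to exist.

As in the proof in [13], $\mathcal V$ is taken over $\hat\Lambda$ and the iterates lie in $\hat\Lambda$. Our starting point $P_{\hat\Lambda}(0)$ is the zero initialization of [13] when $0\in\Omega$. The proofs are unchanged if $W^N$ is replaced by a single ball of radius $r$.

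## 5. EXAMPLES

Both examples have two identical agents joined by an edge.

**Example 5.1** (equality constraints affect the radius). Let $\Omega_i=[-1,1]$, $f_i(x_i)=h_i(x_i)=x_i$ and $g_i=-1$. Taking $\hat x=0$ and $\tilde\lambda=(0,-1)$ gives $R_g=0$. If we use $R=R_g+\frac12$, the $x_i$-component of $y[k]$ is $1+\lambda_i^h[k]\ge\frac12$. Thus $x[k]=(-1,-1)$ for all large $k$, and the averages converge to an infeasible point.

**Example 5.2** (the averages need not converge). Let $p=0$, $q=1$, $\gamma=3$ and $R=1$. For $x_i=(a,b,c)$, put

$$\Omega_i=\{|a|\le1,\ b,c\ge0,\ b+c\le1\},\qquad f_i=\max\{-b,0\},\qquad h_i=a+b+c.$$

Assumption 3.1 holds and $\mu=0$ is a multiplier, so $R$ is admissible. Take any admissible $r$.

Both agents use the subgradient $(0,-\sigma_k,0)$ of $f_i$, where $\sigma_k\in[0,1]$ and $\sigma_k=0$ unless $b_k=0$. Their iterates coincide, so $w=0$ and we drop the agent index. Starting from zero, define

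$$T_{k+1}=T_k-\lambda_k,\qquad U_{k+1}=U_k+\sigma_k,\qquad S_{k+1}=S_k+h_k,$$

where $h_k=a_k+b_k+c_k$. Write $z_k=\alpha_{k-1}T_k$, $d_k=\alpha_{k-1}U_k$ and $t_k=T_k+U_k/2$. We take $\sigma_1=1/6$ and will keep $0<d_k\le1/4$ for $k\ge2$. With $[\cdot]$ denoting projection onto $[-1,1]$, iteration (1) gives

$$\lambda_k=[\alpha_{k-1}S_k],\qquad h_k=[z_k]+\min\{1,(z_k+d_k)_++(z_k)_+\},\qquad b_k-c_k=\min\{d_k,(z_k+d_k)_+\}.$$

In particular, $h_k\in[-1,2]$ has the sign of $t_k$, and $\lambda_k$ has the sign of $S_k$.

*Claim.* If $\sigma_k=0$ from some time on, and $(t,S)\ne0$ at that time, then $z_k\le-1/4$ infinitely often.

The proof uses the energy growth familiar from discrete-time learning in zero-sum games [1]. By the sign relations, $(t,S)$ never becomes zero. With $U$ now fixed, the function

$$E(T,S)=\tfrac12\big(S^2+T^2+(T+U)_+^2+T_+^2\big)-\tfrac14U^2$$

is 1-strongly convex and has a 3-Lipschitz gradient. It satisfies $\frac12\|(t,S)\|^2\le E\le\frac32\|(t,S)\|^2$ and $\|\nabla E\|^2\ge2E$. Put $e_k=\alpha_{k-1}^2E(T_k,S_k)$ and $\beta_k=\hat\alpha_{k-1}^2\le1$.

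If $e_k\le1/8$, none of the truncations at $\pm1$ has any effect, and the step in $(T,S)$ is $\alpha_{k-1}(-\partial_SE,\partial_TE)$. This step is orthogonal to $\nabla E$, so strong convexity gives

$$e_{k+1}\ge\frac{1+9\beta_k}{(1+\beta_k)^2}\,e_k\ge(1+\beta_k)e_k.$$

If $e_k>1/8$, then $e_{k+1}\ge1/8-o(1)$, because $\sqrt E$ is Lipschitz and the steps are bounded. Since $\sum\beta_k=\infty$, it follows that $\liminf e_k\ge1/8$. Therefore

$$\liminf\alpha_{k-1}\|(t_k,S_k)\|\ge1/\sqrt{12}>1/4.\tag{10}$$

Suppose $S_k\ge0$ for all large $k$. Then $t_k$ is eventually nonincreasing. It cannot be bounded, since (10) would then give $\lambda_k\ge1/4$ eventually. So $t_k\to-\infty$. Hence $h_k\le-\alpha_{k-1}$ eventually and $S_k\to-\infty$, a contradiction. In the same way, $S_k$ cannot be eventually negative. Thus $S_k\ge0>S_{k+1}$ infinitely often. At those times $t_k<0$ and $|S_k|\le1$, so (10) proves the claim.

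*Construction.* We alternate two phases, starting at $k=2$, where $t_2>0$.

First wait with $\sigma=0$. As the wait lengthens, $0\le b_k-c_k\le d_k\to0$, so $\bar b[k]-\bar c[k]$ becomes as small as we wish. By the claim, we can stop at an arbitrarily late time $k$ with $z_k\le-1/4$ and $d_k<1/20$.

Then take $\sigma=1$ for $M=\lfloor1/(10\alpha_{k-1})\rfloor$ steps. The quantity $T+U$ starts below $-1/(5\alpha_{k-1})$ and gains at most 2 per step, so it stays negative. Hence $b=0$ throughout, and these subgradients are allowed. At time $n=k+M$ we have $t_n<0$ and $d_n=1/10+o(1)$ as $k\to\infty$. Now resume waiting, at least until time $2n$.

For $n<j\le2n$ and $k$ large, $d_j\ge1/15$. If $z_j\le-2d_j/3$, then $h_j\le-1/45$. Otherwise $b_j-c_j\ge1/45$. By (9), the mean of $h_j$ over this window is $o(1)$. Since $h_j\le2$, the second case occupies a fraction at least $1/91-o(1)$ of the window. As $b_j\ge c_j$ always, we get $\bar b[2n]-\bar c[2n]>10^{-4}$ for large $k$.

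Repeating the two phases produces a run with

$$\liminf_{K\to\infty}(\bar b[K]-\bar c[K])=0,\qquad\limsup_{K\to\infty}(\bar b[K]-\bar c[K])\ge10^{-4}.$$

So $\bar x[K]$ has no limit. This example uses an equality constraint and the free choice of subgradients. It does not settle whether a limit exists for smooth data or for $q=0$.

## 6. CONCLUSION

Under Assumption 3.1 and with admissible radii, the convergence theorem of Tu and Liang follows from the dual averaging estimate (2) and the comparison inequality (6). These also give $O(1/\sqrt k)$ bounds on the objective error and the constraint violation. The minimax theorem is needed only to identify the weak and strong solution sets. In this generality, convergence of the averages to the solution set cannot be strengthened to convergence to a point.
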